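# Leaving the no GAN's land: guarantees for Jacobian-based truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator with Gaussian input cannot cover a disconnected target without producing samples between its modes. Tanielian et al. (2020) proved this, and observed that the spurious samples can be removed by discarding those with a large Jacobian. We prove that this rule, which never looks at the data, is correct for Wasserstein GANs. For every compactly supported target and in every dimension, an optimal generator either saturates its Lipschitz constraint or outputs an exact sample of the target. For finitely many point modes, the Jacobian classifies samples without error, at a rejection rate that is optimal up to a dimension-free factor. For an arbitrary generator, we bound the spurious mass that survives truncation in terms of the optimization gap, in place of the approximation error. For a finite-difference estimate of the Jacobian the bound is explicit and does not involve the dimension of the data space.

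## 1. Introduction

GANs (Goodfellow et al., 2014) model data as the image of a Gaussian vector under a continuous map. When the data lie on disconnected manifolds, part of the latent space must be sent between them (Khayatkhoei et al., 2018). Tanielian et al. (2020) called this region the *no GAN's land* and bounded its measure from below. No amount of training removes it.

They also proposed a remedy, Jacobian-based truncation (JBT): reject the samples at which the Jacobian of the generator has a large Frobenius norm. Their evidence was experimental. It leaves a question open: *why should a generator know which of its own samples are wrong?*

Continuity does not answer it. Crossing a gap within a thin latent region forces the Jacobian to be large on average there, but a generator could still rest at an invalid output, where JBT would accept it. Stationarity does not answer it either, since a sample halfway between two modes may be pulled equally by both.

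We show that the answer lies in optimality for the Wasserstein distance. Where a generator is both slow and wrong, it has unused slope. This slope can be spent on moving samples towards the data, provided that they are also matched to the data in a new way. Our contributions are as follows.

- We prove that an optimal generator is exact wherever its Lipschitz constraint is slack (Theorem 1). Truncation then has precision one.
- For point modes, we prove that JBT makes no error and rejects a near-minimal mass (Theorem 2).
- We bound the errors of JBT for every generator and every target, using the exact Jacobian (Theorem 3) or its finite-difference estimate (Theorem 4). On disconnected manifolds, with a small Jacobian penalty, the rejection rate has the optimal order (Corollary 1).

## 2. Related work

**Limits of continuous generators.** The bounds of Tanielian et al. (2020) use Gaussian isoperimetry. Salmona et al. (2022) extended this approach to total variation and relative entropy. Issenhuth et al. (2023) combined it with the multi-bubble theorem of Milman and Neeman (2022). These results concern the size of the no GAN's land. Ours concern its detection.

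**Rejecting samples.** Azadi et al. (2019) and Turner et al. (2019) reject samples with a discriminator, and their guarantees require it to provide a density ratio. Luzi et al. (2020) note that restricting the latent space to the preimage of the data removes the spurious samples, but this preimage is unknown. Humayun et al. (2022) reweight samples with the singular values of the Jacobian. We know of no earlier guarantee, in general latent dimension, that a test computed from the generator alone finds the samples outside the true support.

**Optimal Wasserstein generators.** The closest work is by Stéphanovitch et al. (2022). For a one-dimensional uniform input, a finite target and a large Lipschitz constant, they construct optimal generators that alternate between resting on data points and moving at full speed. Theorem 1 establishes such an alternative for all minimizers, targets and latent dimensions.

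The saturation of an optimal *critic* is classical (see Gulrajani et al., 2017), and Ciosmak (2021) studies linear problems over vector-valued Lipschitz maps. Our local modifications are in the spirit of the bang-bang principle of optimal control and of density estimates for phase transitions (Caffarelli and Córdoba, 1995).

## 3. Our approach

We first fix the setting. We then treat optimal generators, and finally arbitrary ones. The proofs are in the appendix.

### 3.1. Notations

**Assumption 1.** The latent variable $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$.

**Assumption 2.** The support $S$ of the target $\mu_\star$ lies in a compact convex set $E\subset\mathbb R^D$ of diameter at most $R$. Generators range over the class $\mathscr G_L$ of $L$-Lipschitz maps from $\mathbb R^d$ to $E$.

Both assumptions hold throughout. The target may be a population distribution or the empirical measure of a training set.

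We write $\mu_G$ for the law of $G(Z)$ and $J_G$ for the Jacobian, which exists almost everywhere. Its operator and Frobenius norms satisfy $\|J_G\|_{\rm op}\le L$ and $\|J_G\|_{\rm op}\le\|J_G\|_F$. Let $W$ be the 1-Wasserstein distance. An *optimal matching* for $G$ is a pair $(Z,Y)$ with
$$Y\sim\mu_\star,\qquad \mathbb E|G(Z)-Y|=W(\mu_G,\mu_\star).$$

For $\lambda\ge0$, the training loss and the optimization gap are
$$\mathcal L_\lambda(G)=W(\mu_G,\mu_\star)+\lambda\,\mathbb E\|J_G(Z)\|_F^2,\qquad {\rm gap}_\lambda(G)=\mathcal L_\lambda(G)-\min_{\mathscr G_L}\mathcal L_\lambda .$$
The minimum exists by the Arzelà–Ascoli theorem and lower semicontinuity. The case $\lambda=0$ is the Wasserstein GAN objective of Arjovsky et al. (2017).

### 3.2. Evaluating truncated generators

Given an accepted set $\mathcal A\subset\mathbb R^d$ of positive measure, the *truncated distribution* is the law of $G(Z)$ given $Z\in\mathcal A$.

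**Definition 1** (Sajjadi et al., 2018). A distribution $\nu$ has precision $\alpha$ at recall $\beta$ if some probability measure $\nu_0$ satisfies $\alpha\nu_0\le\nu$ and $\beta\nu_0\le\mu_\star$.

In practice the support is thickened before precision is measured (Kynkäänniemi et al., 2019). We therefore also use the no GAN's land at tolerance $\rho>0$,
$$\mathcal N_\rho=\{z:{\rm dist}(G(z),S)\ge\rho\}.$$
By Markov's inequality,
$$\gamma(\mathcal N_\rho)\le\mathcal L_\lambda(G)/\rho.\tag{1}$$
For a disconnected target the loss cannot vanish. Our aim is to replace it in (1) by the gap, which can.

### 3.3. Optimal generators

**Theorem 1 (Exact or saturated).** *Let $G$ minimize $\mathcal L_0$ over $\mathscr G_L$, globally or locally for the uniform norm. For every optimal matching, almost surely,*
$$G(Z)=Y\qquad\text{or}\qquad\|J_G(Z)\|_{\rm op}=L .$$

Take any $\mathcal A\subset\{\|J_G\|_F<L\}$ of positive measure. The theorem gives
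$$\mathbb P(G(Z)\in\cdot\,,\ Z\in\mathcal A)=\mathbb P(Y\in\cdot\,,\ Z\in\mathcal A)\le\mu_\star .$$
So the truncated distribution has precision $1$ at recall $\gamma(\mathcal A)$. Its total variation distance to $\mu_\star$ is at most the rejection rate $1-\gamma(\mathcal A)$, which can be measured without any data.

For point modes, we can also show that the rejection rate is nearly as small as possible.

**Theorem 2 (Point modes).** *Suppose that $S$ is finite, has at least two points, and that their mutual distances are at least $\Delta$. Let $G$ be a global minimizer of $\mathcal L_0$. Almost everywhere, $J_G=0$ on $\{G\in S\}$ and $\|J_G\|_F\ge L$ on $\{G\notin S\}$. Moreover,*
$$\gamma(G\notin S)\le188\,(R/\Delta)^3\inf_{G'\in\mathscr G_L}{\rm TV}(\mu_{G'},\mu_\star).$$

Thus every threshold in $(0,L)$ separates valid from spurious samples. Any generator and rejection rule whose accepted mass is dominated by $\mu_\star$ must reject at least the infimum on the right. The factor in front of it has no further dependence on $d$, $D$ or the number of modes.

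If $S$ is a training set, Theorem 2 also says that every sample with Jacobian norm below $L$ is almost surely a copy of a training point.

### 3.4. Jacobian-based truncation for arbitrary generators

Trained networks are not exact minimizers. The next result covers all generators.

**Theorem 3 (Exact Jacobian).** *Let $0<\rho\le R$ and $\delta>0$. There are $t\in(0,1]$ and $C$, depending only on $d$, $D$, $R/\rho$ and $\delta$, with the following property. For every target, every $L\ge\rho$, every $\lambda\in[0,t\rho/L^2]$ and every $G\in\mathscr G_L$, the set $\mathcal A=\{\|J_G\|_F\le L/2\}$ satisfies*
$$\gamma(\mathcal A\cap\mathcal N_\rho)\le\delta\,\gamma(\mathcal N_{\rho/2})+\frac C\rho\,{\rm gap}_\lambda(G)+\mathbb P(|Z|>L/\rho).$$
*If $\lambda=t\rho/L^2$, then also $1-\gamma(\mathcal A)\le4\mathcal L_\lambda(G)/(t\rho)$.*

The penalty is used only to bound the rejection rate. Some such preference is needed when the modes are not points. For instance, the uniform law on an interval is generated exactly by maps that fold the latent line many times, and JBT would reject a fixed fraction of their valid samples.

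The constants in Theorem 3 come from compactness. We obtain explicit ones for the finite-difference statistic
$$N_\sigma(z)=\frac1\sigma\Big(\mathbb E\big|G(\sqrt{1-\sigma^2}\,z+\sigma\xi)-G(z)\big|^2\Big)^{1/2},\qquad\xi\sim\gamma .$$
This is the quantity that Tanielian et al. (2020) estimate in practice, except that our noise preserves the latent variance. As $\sigma\to0$, it tends to $\|J_G(z)\|_F$ wherever $G$ is differentiable.

**Theorem 4 (Finite differences).** *Let $0<\rho\le R$, and suppose that $S$ is covered by $m$ balls of radius $\rho/8$ centred in $E$. Let $H\ge1$ be an integer, let $k=\min(d,H)$, and suppose that*
$$\sigma_0:=\frac{27R^2Hk\,e^{H/k}}{\rho L}\le\sigma\le1,\qquad0\le\lambda\le\frac{\rho}{9L^2}.$$
*For every $G\in\mathscr G_L$ and every optimal matching, the set $\mathcal A=\{N_\sigma\le\rho/(4\sigma)\}$ satisfies*
$$\mathbb P\big(Z\in\mathcal A,\ |G(Z)-Y|\ge\rho\big)\le\frac{64R}{\rho^2}\,{\rm gap}_\lambda(G)+88\frac{R^2}{\rho^2}\,m\,e^{-H}.\tag{2}$$
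*If $\lambda=\rho/(9L^2)$, then also*
$$1-\gamma(\mathcal A)\le288\,(\sigma L)^2\,\mathcal L_\lambda(G)/\rho^3.\tag{3}$$

The left side of (2) is at least $\gamma(\mathcal A\cap\mathcal N_\rho)$. It also counts accepted samples that look valid but must be transported far because their mode is over-represented.

The dimension $D$ does not appear. If $d\ge H$ and $\sigma=\sigma_0$, then $d$ does not appear either, and the right side of (3) is a universal multiple of $(RH/\rho)^4\mathcal L_\lambda(G)/\rho$. For a training set of size $n$ we have $m\le n$, so a latent dimension of order $\log(nR/\rho)$ makes the last term of (2) small.

## 4. Examples

### 4.1. Two intervals

Let $d=D=1$, $E=[-2,2]$ and $L\ge1$. Let $\mu_\star$ be uniform on $[-2,-1]\cup[1,2]$. Its monotone transport is $T(z)=2\,{\rm sign}(z)\Phi(|z|)$, where $\Phi$ is the Gaussian distribution function. A minimizer of $\mathcal L_0$ is
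$$G(z)={\rm sign}(z)\min\big(L|z|,\,2\Phi(|z|)\big).$$

Indeed, monotone rearrangement does not increase the Lipschitz constant (Salmona et al., 2022), so it suffices to minimize $\mathbb E|G(Z)-T(Z)|$. By convexity we may take $G$ odd. Then $|G(z)|\le L|z|$, and the displayed map is best at every point.

This generator is saturated on an interval of length at most $4/L$ and equals $T$ elsewhere. The exactness in Theorem 1 therefore occurs for continuous modes too.

### 4.2. Disconnected manifolds

**Assumption 3.** The target is $\mu_\star=\sum_{i=1}^Mw_i\mu_i$ with $M\ge2$ and $w_i>0$. Each $\mu_i$ is the image of a standard Gaussian under a Lipschitz map $g_i:\mathbb R^{d-1}\to E$. The supports of the $\mu_i$ are at mutual distance at least $\Delta>0$.

**Corollary 1.** *Under Assumption 3, fix $0<\rho\le\Delta/4$ and $\delta>0$. There are $t,c,C>0$ with the following property. Let $\lambda=t\rho/L^2$, and let $G=G_L\in\mathscr G_L$ satisfy ${\rm gap}_\lambda(G_L)=o(1/L)$ as $L\to\infty$. For large $L$, with $\mathcal A=\{\|J_G\|_F\le L/2\}$,*
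$$\gamma(\mathcal N_\rho)\ge\frac cL,\qquad1-\gamma(\mathcal A)\le\frac CL,\qquad\gamma(\mathcal A\cap\mathcal N_\rho)\le\delta\,\gamma(\mathcal N_\rho).$$

The first inequality is the no free lunch phenomenon. The other two say that JBT removes all but a fraction $\delta$ of the no GAN's land while rejecting a mass of the same order.

## 5. Conclusion

A continuous generator must make mistakes on disconnected data. Optimality for the Wasserstein distance forces these mistakes to show in its Jacobian, whatever the target.

The gap in our bounds is measured against all $L$-Lipschitz maps, so it includes the limitations of a given architecture as well as those of the optimizer. We do not prove that gradient training makes it small. The best dependence on $H$ and $R/\rho$ in Theorem 4 also remains open.

## Appendix

We write $W(X,Y)$ for the distance between the laws of $X$ and $Y$. We use three standard facts.

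- An $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^D$ has an $L$-Lipschitz extension to $\mathbb R^d$ (Kirszbraun, 1934).
- $W(X,Y)$ is the maximum of $\mathbb E\varphi(X)-\mathbb E\varphi(Y)$ over 1-Lipschitz functions $\varphi$ (Villani, 2009).
- Composing a map with the projection onto $E$ increases neither its Lipschitz constant nor its distance to any point of $E$.

## A. Proof of Theorem 1

We prove a local statement that will also be used for Theorem 3. In it, $Z$ need not be Gaussian.

**Lemma 1.** *Let $Z$ take values in an open set $O\subset\mathbb R^d$, on which it has a positive continuous density. Let $Y$ take values in $E$, and let $G\in\mathscr G_L$. Suppose that*
$$\mathbb P\big(G(Z)\ne Y,\ \|J_G(Z)\|_{\rm op}<L\big)>0.$$
*Then there are an arbitrarily small closed ball $B\subset O$ and $c>0$ with the following property. Whenever $G_n\in\mathscr G_L$ converges locally uniformly to $G$, there are $G_n'\in\mathscr G_L$, equal to $G_n$ outside $B$, such that*
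$$\limsup_nW(G_n'(Z),Y)\le\mathbb E|G(Z)-Y|-c .$$

*Proof.* **Step 1: choice of a point.** Let $V=(G(Z)-Y)/|G(Z)-Y|$, with $V=0$ when $G(Z)=Y$. It takes values in the compact set $\mathbb S$ formed by the unit sphere and the origin. Fix a regular conditional distribution of $Y$ given $Z$, and consider the functions
$$z\mapsto\mathbb E[f(V)\mid Z=z],\qquad z\mapsto\mathbb P\big(0<|G(Z)-Y|\le1/l\mid Z=z\big).$$
Here $f$ ranges over a countable dense subset of $C(\mathbb S)$ and $l$ over the positive integers.

By hypothesis, these functions have a common Lebesgue point $z_0$ at which $G$ is differentiable and
$$A:=J_G(z_0),\qquad\|A\|_{\rm op}<L,\qquad\theta:=\mathbb P(V=0\mid Z=z_0)<1 .$$

Condition on $Z\in B_r:=\bar B(z_0,r)$ and put $U_r=(Z-z_0)/r$. As $r\to0$, the pair $(U_r,V)$ converges in law to a pair $(U,V_0)$ of independent variables. The first is uniform on the unit ball, and $\mathbb P(V_0=0)=\theta$. Moreover,
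$$\mathbb P\big(0<|G(Z)-Y|\le\sqrt r\ \big|\ Z\in B_r\big)\to0.\tag{4}$$

**Step 2: an improvement in the limit.** Define $\ell(v,w)=\langle v,w\rangle$ for $|v|=1$, and $\ell(0,w)=|w|$. Choose $\kappa\in(0,1)$ with $\|A\|_{\rm op}<(1-\kappa)L$ and $\theta\le(1-\kappa)^d$. On the unit ball, set
$$h(u)=\frac{(|u|-\kappa)_+}{1-\kappa}\,\frac u{|u|},\qquad F(u)=Ah(u)+b(u).$$
Here $b$ is smooth, $(L/2)$-Lipschitz, and supported in the ball $K=\{|u|<\kappa\}$, on which $h=0$. Then $F$ is $L'$-Lipschitz for some $L'<L$, and $F(u)=Au$ on the unit sphere.

We claim that one can choose $b$, and a uniform variable $\tilde U$ coupled with $(U,V_0)$, so that
$$\mathbb E\,\ell\big(V_0,F(\tilde U)-AU\big)<0.\tag{5}$$

The map $h$ is $(1-\kappa)^{-1}$-Lipschitz and sends the shell $\{\kappa<|u|\le1\}$ bijectively onto the punctured ball. Hence the law $\nu_1$ of $h^{-1}(U)$ is at most $(1-\kappa)^{-d}$ times the uniform law. The uniform law can therefore be written as $\theta\nu_1+(1-\theta)\nu_2$, where $\nu_2$ is a centrally symmetric probability measure with constant positive density on $K$.

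On $\{V_0=0\}$, put $\tilde U=h^{-1}(U)$. Then $F(\tilde U)=AU$, so this event contributes nothing to (5).

Let $\bar v$ and $\Sigma$ be the mean and covariance of $V_0$ given $V_0\ne0$. On $\{V_0\ne0\}$, given $(U,V_0)$, draw $\tilde U$ from
$$\big(1+g(u)\langle e,V_0-\bar v\rangle\big)\,\nu_2(du).$$
Here $e$ is a unit vector, and $g$ is supported in $K$ with $|g|\le1/2$ and $\int g\,d\nu_2=0$. Averaging over $V_0$ gives $\nu_2$, so $\tilde U$ is uniform.

Since $\mathbb EU=0$, $\int h\,d\nu_2=0$ and $gh=0$, the left side of (5) equals
$$(1-\theta)\Big(\Big\langle\bar v,\int b\,d\nu_2\Big\rangle+\Big\langle\Sigma e,\int gb\,d\nu_2\Big\rangle\Big).$$
We have $|\bar v|^2+{\rm tr}\,\Sigma=1$, so some choice of $g$, $e$ and $b$ makes this nonzero. Changing the sign of $b$ if necessary proves (5).

**Step 3: a new matching.** By the gluing lemma for couplings, there are variables $\tilde U_r$, with the same law as $U_r$, such that $(U_r,V,\tilde U_r)\to(U,V_0,\tilde U)$ in law. Put $\tilde Z=z_0+r\tilde U_r$ on $\{Z\in B_r\}$ and $\tilde Z=Z$ elsewhere. Then $\tilde Z$ has the law of $Z$.

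Define $G^r(z_0+ru)=G(z_0)+rF(u)$. On $\{Z\in B_r\}$, differentiability gives
$$G^r(\tilde Z)-Y=G(Z)-Y+r\big(F(\tilde U_r)-AU_r\big)+o(r).$$
The quotient $(|G^r(\tilde Z)-Y|-|G(Z)-Y|)/r$ is therefore bounded. Outside the event in (4), it equals $\ell(V,F(\tilde U_r)-AU_r)+o(1)$ uniformly. By (5), there is $c_0>0$ such that for small $r$,
$$\mathbb E\big[\,|G^r(\tilde Z)-Y|-|G(Z)-Y|\ \big|\ Z\in B_r\big]\le-2c_0r.\tag{6}$$

**Step 4: restoring the boundary values.** Choose $\omega(r)\to0$ such that
$$|G(z_0+ru)-G(z_0)-rAu|<r\omega(r)\qquad\text{for }|u|=1.$$
For fixed $r$, the same holds for $G_n$ when $n$ is large. Put $\varepsilon=\omega(r)/(L-L')$.

Consider the map equal to $G_n$ on $\partial B_r$ and to $G^r$ on $B_{(1-\varepsilon)r}$. It is $L$-Lipschitz: for $z$ in the smaller ball and $z'\in\partial B_r$,
$$|G^r(z)-G_n(z')|\le L'|z-z'|+r\omega(r)\le L|z-z'|.$$
Extend it to $B_r$ by Kirszbraun's theorem. The extension is within $2L\varepsilon r$ of $G^r$. Glue it to $G_n$ outside $B_r$ and project onto $E$, to obtain $G_n'\in\mathscr G_L$.

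Fix $r$ so small that (6) holds and $2L\varepsilon\le c_0$. The coupling $(G_n'(\tilde Z),Y)$ proves the lemma with $c=c_0r\,\mathbb P(Z\in B_r)$. ∎

If Theorem 1 failed, Lemma 1 with $G_n=G$ would give a generator with a strictly smaller loss. It agrees with $G$ outside an arbitrarily small ball, so it is uniformly as close to $G$ as we wish. This contradicts local minimality. ∎

## B. Proof of Theorem 2

The Jacobian of a Lipschitz map vanishes almost everywhere on each level set. Together with Theorem 1, this proves the first assertion.

Let $(Z,Y)$ be an optimal matching. Put $w=\mathbb E|G(Z)-Y|$ and
$$p=\mathbb P(|G(Z)-Y|>\Delta/4)\le4w/\Delta .$$

**Step 1: a slower generator with comparable cost.** Let $\sigma=\min(1,R/L)$ and $Z'=\sqrt{1-\sigma^2}Z+\sigma\xi$, with $\xi\sim\gamma$ independent of $(Z,Y)$. Define $G_0(z)=\mathbb E[G(Z')\mid Z=z]$. Gaussian integration by parts gives
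$$\|J_{G_0}\|_{\rm op}\le\frac{R\sqrt{1-\sigma^2}}{2\sigma}\le\frac L2 .$$

For $y\in S$, put $\chi_y(z)=\min\big(1,(2-4|G(z)-y|/\Delta)_+\big)$. The sets $\{\chi_y>0\}$ are disjoint, and $\nabla\chi_y$ vanishes almost everywhere on $\{{\rm dist}(G,S)\le\Delta/4\}$. Hence $\sum_y\mathbb E|\nabla\chi_y(Z)|\le4Lp/\Delta$.

We use the rotation argument of Pisier (1986). At each $\alpha$, the position and velocity of the path $\cos\alpha\,Z+\sin\alpha\,\xi$ are independent standard Gaussians. Integrating along the path gives
$$\mathbb E|\chi_y(Z')-\chi_y(Z)|\le\sqrt{2/\pi}\,\arcsin(\sigma)\,\mathbb E|\nabla\chi_y(Z)|\le1.26\,\sigma\,\mathbb E|\nabla\chi_y(Z)|.$$

If $G(Z)$ and $G(Z')$ are within $\Delta/4$ of two different points of $S$, then $\sum_y|\chi_y(Z')-\chi_y(Z)|=2$. So the probability that their nearest points in $S$ differ is at most
$$2p+2.52\,\sigma Lp/\Delta\le19Rw/\Delta^2 .$$
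Each of the two samples has mean distance at most $w$ to its nearest point. Therefore
$$\mathbb E|G_0(Z)-Y|\le w+\mathbb E|G(Z')-G(Z)|\le3w+19R^2w/\Delta^2\le22(R/\Delta)^2w.\tag{7}$$

**Step 2: moving samples onto the modes.** Let $0<s<\Delta/4$. For $y\in S$ and $r=|x-y|\le\Delta/2$, set
$$\Psi(x)=y+\frac{(r-s)_+}{1-2s/\Delta}\,\frac{x-y}r ,$$
with $\Psi(y)=y$. Let $\Psi$ be the identity elsewhere. This map sends $E$ into $E$ and is $(1-2s/\Delta)^{-1}$-Lipschitz. It moves every point by at most $s$. When $s\le r\le\Delta/4$, it moves $x$ towards $y$ by at least $s/2$.

Put $\theta=4s/\Delta$ and $G'=(1-\theta)\Psi\circ G+\theta G_0$. Then $G'\in\mathscr G_L$, because
$$\frac{1-\theta}{1-\theta/2}+\frac\theta2\le1 .$$
Minimality of $G$ yields
$$w\le\mathbb E|G'(Z)-Y|\le w-\frac s2\,\mathbb P\big(s\le|G(Z)-Y|\le\Delta/4\big)+sp+\frac{4s}\Delta\,\mathbb E|G_0(Z)-Y| .$$
Subtract $w$, divide by $s$, and let $s\to0$. With (7), we obtain
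$$\mathbb P(G(Z)\ne Y)\le3p+\frac8\Delta\,\mathbb E|G_0(Z)-Y|\le\frac{188R^2w}{\Delta^3}.$$
Finally, $w\le W(\mu_{G''},\mu_\star)\le R\,{\rm TV}(\mu_{G''},\mu_\star)$ for every $G''\in\mathscr G_L$. ∎

## C. Proof of Theorem 3

Fix an optimal matching. Put $r=\rho/(2L)$ and $\mathcal K=\mathcal N_\rho\cap\{|z|\le L/\rho\}$. For $z\in\mathcal K$, the open ball $B=B(z,r)$ lies in $\mathcal N_{\rho/2}$. Call it *slow* if $\gamma(B\cap\mathcal A)\ge5^{-d}\delta\,\gamma(B)$.

**Step 1: a uniform gain on slow balls.** Condition on $Z\in B$ and rescale:
$$\hat Z=\frac{Z-z}r,\qquad\hat G(u)=\frac2\rho\big(G(z+ru)-G(z)\big),\qquad\hat Y=\frac2\rho\big(Y-G(z)\big).$$
For a slow ball, these objects have the following properties.

1. The map $\hat G$ is 1-Lipschitz. Both $\hat G$ and $\hat Y$ take values in the closed ball $\hat E$ of radius $2R/\rho$.
2. The density of $\hat Z$ on the unit ball is proportional to $\exp(-\langle v,u\rangle-s|u|^2/2)$, with $|v|\le1/2$ and $0\le s\le1/4$.
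3. We have $|\hat G(\hat Z)-\hat Y|\ge1$ and $\mathbb E\|J_{\hat G}(\hat Z)\|_{\rm op}\le1-5^{-d}\delta/2$.

We claim that there is $c_1=c_1(d,D,R/\rho,\delta)>0$ such that every triple with these properties admits a 1-Lipschitz map $\hat G'$, equal to $\hat G$ outside the open unit ball, with
$$W(\hat G'(\hat Z),\hat Y)\le\mathbb E|\hat G(\hat Z)-\hat Y|-c_1 .$$

Otherwise there are triples $(G_n,Z_n,Y_n)$ for which no such modification gains $1/n$. Along a subsequence, $G_n\to G_\infty$ locally uniformly, $(Z_n,Y_n)\to(Z_\infty,Y_\infty)$ in law, and the densities of $Z_n$ converge uniformly. The Jacobians converge weakly and the operator norm is convex, so property 3 passes to the limit.

Lemma 1 thus applies to the limit, with $L=1$ and the set $\hat E$. It gives modifications $G_n'$ and $c>0$ with
$$\limsup_nW(G_n'(Z_\infty),Y_\infty)\le\mathbb E|G_\infty(Z_\infty)-Y_\infty|-c .$$
The maps $G_n'$ are 1-Lipschitz, so replacing $Z_\infty,Y_\infty$ by $Z_n,Y_n$ on the left changes it by $o(1)$. The expectation on the right is the limit of $\mathbb E|G_n(Z_n)-Y_n|$. Hence the gain exceeds $c/2$ for large $n$, a contradiction.

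Undoing the scaling and projecting onto $E$, we can modify $G$ and the matching within any slow ball so as to save $c_1\rho\,\gamma(B)/2$ in transport cost. The penalty grows by at most $\lambda dL^2\gamma(B)\le td\rho\,\gamma(B)$. With $t=\min(1,c_1/(4d))$, the net gain is at least $c_1\rho\,\gamma(B)/4$.

**Step 2: covering.** The balls centred at a maximal $r$-separated subset of $\mathcal K$ cover $\mathcal K$. By a volume comparison, each meets fewer than $5^d$ others. They can therefore be divided into $5^d$ families of disjoint balls.

Within one family, the modifications of all slow balls can be made together, and the resulting map is still in $\mathscr G_L$. So these balls have total measure at most $4\,{\rm gap}_\lambda(G)/(c_1\rho)$. The other balls of the family meet $\mathcal A$ in total measure at most $5^{-d}\delta\,\gamma(\mathcal N_{\rho/2})$.

Summing over the families proves the first inequality, with $C=4\cdot5^d/c_1$. The second is Markov's inequality for $\|J_G(Z)\|_F^2$. ∎

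## D. Proof of Theorem 4

Let $Z'=\sqrt{1-\sigma^2}Z+\sigma\xi$, with $\xi\sim\gamma$ independent of $(Z,Y)$. The Hermite expansion of $G$ gives
$$\mathbb E|G(Z')-G(Z)|^2\le2\big(1-\sqrt{1-\sigma^2}\big)\,\mathbb E\|J_G(Z)\|_F^2\le2\sigma^2\,\mathbb E\|J_G(Z)\|_F^2 .$$
Markov's inequality then proves (3).

To prove (2), we place small random regions near the accepted errors and send each region to the part of the data that those errors should have produced. Set
$$\varepsilon=\frac\rho{16R},\qquad\eta=\frac{e^{-H}}\varepsilon,\qquad q=1+\frac{8R}\rho,\qquad\tau=\frac\sigma H .$$
We may assume $m\eta\le1/3$, since otherwise the right side of (2) exceeds $1$.

**Step 1: local frequencies of errors.** Let $\mathcal B$ be the event in (2) and $\beta=\mathbb P(\mathcal B)$. Let $y_1,\dots,y_m$ be the centres of the covering. Partition $\mathcal B$ into events $\mathcal B_j$, determined by $(Z,Y)$, on which $|Y-y_j|\le\rho/8$. Define
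$$p_j(z)=\eta+\mathbb P(\mathcal B_j\mid Z'=z).$$
Then
$$\sum_jp_j\le4/3,\qquad\sum_j\mathbb E\,p_j(Z)=\bar\beta:=\beta+m\eta .$$

The pair $(Z,Z')$ is exchangeable. So $u=p_j-\eta$ has the form $u(z)=\mathbb Ef(\sqrt{1-\sigma^2}z+\sigma\xi)$ with $0\le f\le1$. Suppose $u>0$, the case $u\equiv0$ being trivial. For a unit vector $v$ and $s>0$, Jensen's inequality gives
$$\exp\big(s\,\mathbb E[f\langle\xi,v\rangle]/u\big)\le e^{s^2/2}/u .$$
Optimizing in $s$ and integrating by parts yields the standard estimate $|\nabla u|\le u\sqrt{2\log(1/u)}/\sigma$. The function $u\sqrt{\log(1/u)}$ increases on $(0,1/3]$, and $e^{-H}\le\eta\le1/3$. Therefore
$$|\nabla\log p_j|\le\sqrt{2H}/\sigma.\tag{8}$$

**Step 2: random regions.** Let $\zeta_{j,i}$, for $j\le m$ and $i\le k$, be independent and uniform on $[0,1]$. Define
$$\omega_j(z)=\Big(2\max_{i\le k}{\rm dist}(z_i/\tau-\zeta_{j,i},\mathbb Z)\Big)^k,$$
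$$\Omega_j=\{\omega_j\le\varepsilon p_j\},\qquad a_j=\min(1,\varepsilon p_j/\omega_j)^q .$$
For fixed $z$, the variables $\omega_j(z)$ are independent and uniform on $[0,1]$. Hence
$$\mathbb E_\zeta\mathbf 1_{\Omega_j}(z)=\varepsilon p_j(z),\qquad\mathbb E_\zeta\big[a_j(z)-\mathbf 1_{\Omega_j}(z)\big]\le\frac{\varepsilon p_j(z)}{q-1}.\tag{9}$$

Two further bounds hold for every $\zeta$. First, since $\varepsilon p_j\ge e^{-H}$, we may replace $\omega_j$ by $\max(\omega_j,e^{-H})$ in the definition of $a_j$. With (8), this gives
$$|\nabla\log a_j|\le q\Big(\frac{\sqrt{2H}}\sigma+\frac{2ke^{H/k}}\tau\Big)\le\frac{27RHke^{H/k}}{\rho\sigma}\le\frac LR.\tag{10}$$

Second,
$$\mathbb E\Big[\frac{\mathbf 1_{\Omega_j}(Z')}{p_j(Z')}\ \Big|\ Z,Y\Big]\le1.\tag{11}$$
To see this, fix also the last $d-k$ coordinates of $Z'$, and divide $\mathbb R^k$ into cubes $Q$ of side $\tau$. By (8), $p_j$ varies on $Q$ by a factor at most $e^{\sqrt2}$. The function $\omega_j$ is uniformly distributed on $Q$. Hence
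$$\int_Q\mathbf 1_{\Omega_j}/p_j\le e^{\sqrt2}\varepsilon\tau^k .$$
A one-dimensional Gaussian density of variance $\sigma^2$ has total variation less than $1/\sigma$. Its upper Riemann sum at mesh $\tau$ is thus at most $1+\tau/\sigma$. So the left side of (11) is at most $e^{\sqrt2}\varepsilon(1+1/H)^k\le e^{1+\sqrt2}/16<1$.

**Step 3: a competing generator.** Let $a=\sum_ja_j$ and
$$G'=G+\frac{\sum_ja_j(y_j-G)}{\max(1,a)} .$$
This map takes values in $E$. Almost everywhere,
$$J_{G'}=\begin{cases}(1-a)J_G+\sum_j(y_j-G)\otimes\nabla a_j,&a\le1,\\[2pt] a^{-1}\sum_j(y_j-G')\otimes\nabla a_j,&a>1.\end{cases}$$
By (10), $J_{G'}=(1-\theta)J_G+\theta P$, where $\theta=\min(1,a)$ and $\|P\|_F\le L$. It follows that $G'\in\mathscr G_L$ and, by convexity,
$$\|J_{G'}\|_F^2\le\|J_G\|_F^2+L^2a.\tag{12}$$

**Step 4: its transport cost.** Let $\varphi$ be a 1-Lipschitz function with $W(\mu_{G'},\mu_\star)=\mathbb E\varphi(G'(Z))-\mathbb E\varphi(Y)$. Put
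$$\Gamma=|G(Z)-Y|-\varphi(G(Z))+\varphi(Y)\ge0 .$$
Since $Z'$ has the law of $Z$,
$$W(\mu_{G'},\mu_\star)-W(\mu_G,\mu_\star)=\mathbb E\big[\varphi(G'(Z'))-\varphi(G(Z'))\big]-\mathbb E\Gamma.\tag{13}$$

At every latent point,
$$\varphi(G')-\varphi(G)\le\sum_j\mathbf 1_{\Omega_j}\big(\varphi(y_j)-\varphi(G)\big)+\mathcal E,\tag{14}$$
where
$$\mathcal E=R\sum_j(a_j-\mathbf 1_{\Omega_j})+\frac{3R}2\sum_{i\ne j}\mathbf 1_{\Omega_i}\mathbf 1_{\Omega_j}$$
and the last sum runs over ordered pairs. We check (14) according to the number $n$ of regions that contain the point.

- If $n=0$, then $|G'-G|\le Ra$.
- If the point lies only in $\Omega_j$, then $|G'-y_j|\le R\sum_{i\ne j}a_i$.
- If $n\ge2$, the left side is at most $R$ and the first sum is at least $-nR$. We conclude from $\tfrac32n(n-1)\ge n+1$.

Write $I_j=\mathbf 1_{\Omega_j}(Z')/p_j(Z')$. By the definition of $p_j$,
$$\mathbb E\big[\mathbf 1_{\Omega_j}(Z')\big(\varphi(y_j)-\varphi(G(Z'))\big)\big]=\mathbb E\big[I_j(\mathbf 1_{\mathcal B_j}+\eta)\big(\varphi(y_j)-\varphi(G(Z'))\big)\big].$$
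On $\mathcal B_j$ we have
$$\varphi(y_j)-\varphi(G(Z'))\le\Gamma-\frac{7\rho}8+|G(Z')-G(Z)| .$$
By (11), $\sum_j\mathbb E[I_j\mathbf 1_{\mathcal B_j}\Gamma]\le\mathbb E\Gamma$. This contribution is cancelled by the last term of (13). We are left with a bound that no longer involves $\varphi$:
$$W(\mu_{G'},\mu_\star)-W(\mu_G,\mu_\star)\le\sum_j\mathbb E\Big[I_j\mathbf 1_{\mathcal B_j}\Big(|G(Z')-G(Z)|-\frac{7\rho}8\Big)\Big]+R\eta\sum_j\mathbb EI_j+\mathbb E\,\mathcal E(Z').\tag{15}$$

**Step 5: averaging over $\zeta$.** By (9), $\mathbb E_\zeta I_j=\varepsilon$. On $\mathcal B$ the sample is accepted, so $\mathbb E[|G(Z')-G(Z)|\mid Z,Y]\le\rho/4$. The first two terms of (15) therefore average to at most
$$-\tfrac58\varepsilon\rho\beta+\varepsilon Rm\eta .$$
By (9) and independence, the third averages to at most
$$\frac{R\varepsilon\bar\beta}{q-1}+\frac{3R}2\cdot\frac43\,\varepsilon^2\bar\beta=\frac{\varepsilon\rho\bar\beta}4 .$$
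By (12), the penalty grows on average by at most $\lambda L^2\varepsilon\bar\beta\,q/(q-1)\le\varepsilon\rho\bar\beta/8$.

For every $\zeta$ we have $\mathcal L_\lambda(G')-\mathcal L_\lambda(G)\ge-{\rm gap}_\lambda(G)$. Hence
$$-{\rm gap}_\lambda(G)\le\varepsilon\Big(-\frac{\rho\beta}4+\frac{11}8Rm\eta\Big).$$
Substituting the values of $\varepsilon$ and $\eta$ gives (2). ∎

## E. Proof of Corollary 1

**The optimal loss.** Cut the first latent coordinate into intervals of Gaussian masses $w_1,\dots,w_M$. On the $i$-th interval, output $g_i(z_2,\dots,z_d)$. This discontinuous map generates $\mu_\star$.

Replace each jump by linear interpolation over an interval of length $2R/L$. For large $L$ these intervals are disjoint and the resulting map belongs to $\mathscr G_L$. They have total mass at most $MR/L$, so the transport cost is at most $MR^2/L$. The mean squared Jacobian norm is at most $MRL/4+O(1)$.

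Consequently, for $\lambda\le\rho/L^2$ and large $L$, we have $\min\mathcal L_\lambda\le2MR^2/L$ and
$$\mathcal L_\lambda(G_L)\le3MR^2/L.\tag{16}$$

**The no GAN's land.** We follow the argument of Tanielian et al. (2020). Let $w=\min(w_1,1-w_1)$, and let $f(z)$ be the distance from $G(z)$ to the support of $\mu_1$. By (16), for large $L$ both $\{f\le\Delta/4\}$ and $\{f\ge3\Delta/4\}$ have measure at least $w/2$. They are at distance at least $\Delta/(2L)$.

The Gaussian isoperimetric inequality states that the $r$-neighbourhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+r)$ (Borell, 1975; Sudakov and Tsirelson, 1978). Since $\{\Delta/4<f<3\Delta/4\}\subset\mathcal N_\rho$, it gives
$$\gamma(\mathcal N_\rho)\ge\frac\Delta{2L}\,\Phi'\big(\Phi^{-1}(w/2)\big)=:\frac cL .$$

**Truncation.** By (1) and (16), $\gamma(\mathcal N_{\rho/2})\le6MR^2/(\rho L)$. Neither this bound nor $c$ depends on $t\in(0,1]$.

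Apply Theorem 3 with $\delta c\rho/(12MR^2)$ in place of $\delta$, and take the resulting $t$. The first term of its bound is at most $\delta c/(2L)$, and the other two are $o(1/L)$. Hence $\gamma(\mathcal A\cap\mathcal N_\rho)\le\delta\,\gamma(\mathcal N_\rho)$ for large $L$. Its second bound gives $1-\gamma(\mathcal A)\le12MR^2/(t\rho L)$. ∎
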